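# On Answering Aggregate Nearest Neighbor Queries with Weak Proxy Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

An Aggregation Query over Nearest Neighbors (AQNN) aggregates an attribute over the objects that an expensive oracle embedding places near a query target. Existing methods use a cheap proxy embedding only to obtain each object's distance to the target. We ask what the remaining proxy distances are worth.

Let the neighborhood be a fraction $\rho$ of the data, and let the oracle balls around the target have bounded growth. Methods that read only distances to the target need $\Omega(1/(\rho\varepsilon^2))$ oracle calls for error $\varepsilon$, even with a proxy of precision $1$ and recall $3/4$. We show that any proxy with precision $P>0$ and recall $R>0$ at every object and radius reduces the dependence on $1/\rho$ to logarithmic order, however badly it distorts individual distances. For $P\le1/3$ and small failure probability $\alpha$, the optimal number of calls is

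$$\Theta\Big(\frac{\log(1/\alpha)}{PR}\Big(\frac{\log(1/\rho)}{R}+\frac1{\varepsilon^2}\Big)\Big)\ \text{ for } R\le\tfrac12,\qquad \Theta\Big(\frac{\log(1/\alpha)}{P\varepsilon^2}\Big)\ \text{ for fixed } R>\tfrac12 .$$

The dependence on sparsity therefore disappears exactly when recall exceeds one half. Our algorithms can also recover the exact neighborhood, which answers MIN, MAX and MEDIAN.

## 1 Introduction

Consider a clinician who wants the mean heart rate of the patients resembling one patient with a rare condition. Resemblance is defined by a costly model, the *oracle*, and a cheaper model, the *proxy*, imitates it imperfectly. Wang, Amer-Yahia, Lakshmanan and Cheng [1] formalized such requests as AQNNs. Their framework, SPRinT, samples the data, tunes a cutoff on the proxy distance to the target using an oracle-labeled pilot, and aggregates over the objects inside the cutoff.

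**Objectives and Challenges.** We have two objectives: (**O1**) an oracle cost that stays small when the neighborhood density $\rho$ is small, and (**O2**) an error that can be made arbitrarily small with a fixed, weak proxy. The sample sizes in [1] grow polynomially in $1/\rho$, and its experiments show large errors at small radii. The difficulty lies in the false negatives. If the proxy places a true neighbor far from the target, its score does not distinguish it from the rest of the database.

An embedding, however, also gives the distances between all other pairs of objects. A neighbor missing from the target's proxy list may appear on the lists of objects near the target. This suggests our question: *if precision and recall are all we know about a proxy embedding, how many oracle calls does an AQNN need?* The closest guarantees for combining two metrics require every distance to be correct up to a constant factor [2]. We allow the proxy to be wrong about, say, 99% of every neighborhood, with errors of any size chosen adversarially.

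**Our Contributions.**

- We show that methods reading only proxy distances to the target are no better than uniform sampling in the worst case (§3.1).
- We propose *Sample-and-Vote* (SaVe). For any constant precision and recall, it needs $O(\log(1/\rho))$ rounds of few oracle calls each (§3.2, Theorem 1).
- For recall above $1/2$, we remove the dependence on $\rho$ (Theorem 2). At recall $1/2$ this is impossible, even with precision $1$.
- We prove lower bounds that match jointly in precision, recall, density, error and (small) failure probability (Theorem 3).

§4 covers related work and §5 concludes. All proofs are in the Appendix. The results are theoretical, and we report no experiments.

## 2 Problem Studied

### 2.1 Aggregation Queries over Nearest Neighbors

Let $D$ be a set of $n$ objects, each with a known attribute in $[0,1]$. An *oracle call* reveals the embedding of one object in a metric space with distance $d$. Distinct objects may have the same embedding. Cosine similarity is covered by taking $d$ to be the angle.

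Write $B(x,t)=\{y\in D:d(x,y)\le t\}$. For a target $q\in D$ and a radius $r>0$, put
$$N=B(q,r),\qquad K=|N|,\qquad \rho=K/n,\qquad b(t)=|B(q,t)|.$$

The *standard aggregates* over $N$ are COUNT, PCT, SUM, AVG and VAR. An *$\varepsilon$-answer* has relative error at most $\varepsilon$ for COUNT and PCT, additive error at most $\varepsilon K$ for SUM, and additive error at most $\varepsilon$ for AVG and VAR. For a quantile, it has rank error at most $\varepsilon K$.

The query has *growth* $g$, an integer with $g\ge2$, if
$$b(8t)\le g\,b(t)\quad\text{for all } t\ge r. \tag{1}$$
This is the bounded-expansion condition of Karger and Ruhl [3], imposed only at the target.

### 2.2 Weak Proxies

The proxy provides a symmetric dissimilarity $\tilde d$ on $D$, with closed balls $\tilde B(x,t)$. It need not be a metric, have low dimension, or use the oracle's scale.

**Definition.** We call $\tilde d$ a *$(P,R)$-proxy* if for each $t\ge r$ there is a cutoff $\tau(t)$ such that every $x\in D$ satisfies
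$$|B(x,t)\cap\tilde B(x,\tau(t))|\ \ge\ \max\{P\,|\tilde B(x,\tau(t))|,\ R\,|B(x,t)|\}. \tag{2}$$

In words, each fixed-radius query has a proxy version with precision at least $P$ and recall at least $R$.

### 2.3 Problem Statement

Given $\tilde d$, the attributes, $q$, $r$ and the parameters $P,R,g$, we want an $\varepsilon$-answer with probability at least $1-\alpha$, using as few oracle calls as possible. Throughout, $0<\varepsilon,\alpha\le1/2$. Lower bounds apply to all adaptive randomized algorithms, in the worst case over instances of any size with density at least $\rho$.

| Notation | Description |
|---|---|
| $N_m$ | the $\lfloor m\rfloor$ objects nearest to $q$ under the oracle |
| $L_m(y)$ | the $\lfloor m\rfloor$ objects nearest to $y$ under the proxy |
| $h$ | $2+\log_2(1/\rho)$ |

Ties are broken by a fixed order on $D$. Both sets equal $D$ when $m\ge n$.

## 3 Our Solution

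We first show which ingredients a solution needs (§3.1). We then describe SaVe (§3.2), state its guarantees (§3.3), and relax its assumptions (§3.4).

### 3.1 Objectives and Challenges

Our setting provides proxy distances between all pairs, proxy quality at radii beyond $r$, and bounded growth. Without any one of these, **O1** and **O2** cannot both be met.

**Proposition 1.** *Let $\varepsilon\le1/100$, $\alpha\le1/16$ and $\rho\le1/20$. The following hold for each standard aggregate, even with $P=1$ and $R=3/4$.*

*(a) An algorithm that reads only the proxy distances $\tilde d(q,\cdot)$ needs $\Omega(\log(1/\alpha)/(\rho\varepsilon^2))$ calls, with $g=4$.*

*(b) If (2) is assumed only at $t=r$, every algorithm needs $\Omega(1/\rho)$ calls, with $g=8$.*

*(c) If $g$ may be as large as $\lceil1/\rho\rceil$, every algorithm needs $\Omega(1/\rho)$ calls.*

The bound in (a) is the cost of uniform sampling with no proxy. It applies to SPRinT, so a pilot size independent of $\rho$, as in [1, Theorem 1], cannot be a worst-case guarantee. Part (c) shows that the cost must grow at least linearly in $g$.

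### 3.2 The SaVe Framework

SaVe first finds a small candidate set $C$ that contains nearly all of $N$. It then aggregates by sampling from $C$. Candidate sets come from a vote in which the oracle chooses the voters and their proxy lists are the ballots.

> **Algorithm 1: Vote$(C,m,z,\mu)$**
>
> 1. Put $p=\min(1,\mu/z)$. Sample each object of $C$ independently with probability $p$, and call the oracle on the sample.
> 2. Let $Y$ be the $\lfloor2pm\rfloor$ sampled objects nearest to $q$, or the whole sample if it is smaller.
> 3. Return every $x\in D$ that lies in $L_{m/P}(y)$ for at least $pz/2$ voters $y\in Y$.

The output may include objects outside $C$, so a later vote can recover an object lost earlier.

Both variants below use a tolerance $\eta$ and put $\mu^*=8\ln(8/(\eta\alpha))$. For an $\varepsilon$-answer we take $\eta=\varepsilon/6$.

#### 3.2.1 SaVe-D

For arbitrary recall, we *descend* from the whole database, shrinking the scale by a factor $g$ in each round. The algorithm needs to know neither $\tau$ nor $\rho$.

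> **Algorithm 2: SaVe-D**
>
> 1. Let $C_1=D$, and let $k_1$ be the largest power of $g$ not exceeding $n$.
> 2. For $j=1,2,\dots$, with $\mu_j=24\ln(24gj^2/(R\alpha))$:
>    - Sample $C_j$ independently at rate $p_j=\min(1,\mu_j/k_j)$ and call the oracle on the sample.
>    - If $k_j=1$, or at least $p_jk_j/4$ sampled objects lie in $N$, leave the loop.
>    - Set $C_{j+1}=\mathrm{Vote}(C_j,\,gk_j,\,Rk_j/2,\,\mu_j)$ and $k_{j+1}=k_j/g$.
> 3. If $j=1$, return $C=D$. Otherwise return $C=\mathrm{Vote}(C_{j-1},\,gk_{j-1},\,Rk_{j-1}/2,\,\mu^*)$.

#### 3.2.2 SaVe-M

If the proxy recalls a strict *majority*, $R=1/2+\delta$, one vote suffices. Let $u$ be the least positive integer with $(1+\delta)^{8^u}\ge g^{u+1}$, and put $G=g^{u+1}$. For fixed $g$, the number $G$ is polynomial in $1/\delta$. Here we assume that the single cutoff $\tau(r)$ is known.

> **Algorithm 3: SaVe-M**
>
> 1. By sampling, compute an estimate $K^*$ of $|N\cap\tilde B(q,\tau(r))|$ with relative error $1/2$. Put $k=\min(n,\lceil4K^*\rceil)$.
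> 2. Return $C=\mathrm{Vote}(L_{Gk/P}(q),\,Gk,\,\delta k,\,\mu^*)$.

**Aggregation.** Draw uniformly from $C$, with replacement, until $\Theta(\eta^{-2}\log(1/\alpha))$ draws land in $N$. The hit rate estimates $K/|C|$, and the hits estimate the attribute distribution. To recover $N$ exactly, use the smaller $\eta$ given in the proofs and call the oracle on all of $C$.

**Time Complexity.** Round $j$ of SaVe-D requests $O(g\mu_j/R)$ proxy lists. Each takes $O(n)$ proxy distance evaluations, even without an index.

### 3.3 Theoretical Analysis

**Key insight.** Let $x$ be close to $q$. Recall at $x$ gives many objects $y$ that are close to $x$ under both models, and hence close to $q$ under the oracle. Precision at $y$ forces $x$ to appear early in $y$'s proxy list. A small random sample of objects near $q$ is therefore likely to vote for $x$, wherever $x$ appears in $q$'s own list.

**Theorem 1 (Any Precision and Recall).** *With probability at least $1-\alpha$, SaVe-D gives $\varepsilon$-answers to all standard aggregates and all quantiles, using*
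$$O\Big(\frac{g^3}{PR}\Big(\frac hR\log\frac{gh}{R\alpha}+\frac{\log(1/\alpha)}{\varepsilon^2}\Big)\Big)$$
*oracle calls. It recovers $N$ exactly within the same bound with $K$ in place of $\varepsilon^{-2}\log(1/\alpha)$.*

**Theorem 2 (Recall Above One Half).** *Let $R=1/2+\delta$ with $\delta>0$, and let $\tau(r)$ be known. With probability at least $1-\alpha$, SaVe-M gives the same $\varepsilon$-answers using*
$$O\Big(\frac{G^2}{\delta P}\cdot\frac{\log(1/\alpha)}{\varepsilon^2}\Big)$$
*oracle calls. It recovers $N$ exactly using $O\big(\frac{G^2}{\delta P}(K+\log(1/\alpha))\big)$ calls.*

**Practical Implications.** For constant $P,R,g,\alpha$, exact recovery takes $O(K+h\log h)$ calls, compared with $n$ for brute force. It answers every aggregate, including MIN, MAX and MEDIAN, which [1] leaves for future work.

**Theorem 3 (Lower Bounds).** *Let $g\ge4$, $\varepsilon\le1/100$, $\alpha\le1/16$ and $\rho\le(PR^2)^2$. Each standard aggregate requires*

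*(a) $\Omega\Big(\frac{\log(1/\alpha)}{PR}\Big(\frac{\log(1/\rho)}R+\frac1{\varepsilon^2}\Big)\Big)$ calls if $P\le1/3$ and $R\le1/2$;*

*(b) $\Omega(\log(1/\alpha)/(P\varepsilon^2))$ calls if $P\le1/3$, even for $R=1$;*

*(c) $\Omega(\log(1/\rho))$ calls if $R\le1/2$, even for $P=1$.*

*These bounds hold even when both embeddings are Euclidean and $\tau$ is known.*

For constant $g$, part (a) matches Theorem 1 whenever $\alpha\le R/h$. For larger $\alpha$, the gap is at most a factor $O(\log(h/R))$ in the first term. Part (b) matches Theorem 2 for every fixed $R>1/2$. Part (c) shows that the threshold is $1/2$ at every precision.

**Practical Implications.** Below the threshold, the cost of locating a sparse neighborhood is governed by $PR^2$. The guarantees $(P,R)=(x,1/3)$ and $(1/3,x)$ have the same F1 score and the same precision–recall gap, which are the two criteria used in [1]. As $x\to0$, their costs per scale grow like $1/x$ and $1/x^2$, respectively.

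### 3.4 Deployment Considerations

**Proposition 2.**

*(a) Sampling first. Given a lower bound $\rho_0\le\rho$, the $\varepsilon$-answers of Theorem 1 can be obtained within the same oracle bound while computing only $O(\rho_0^{-1}(R^{-1}+\varepsilon^{-2})\log(n/\alpha))$ proxy embeddings.*

*(b) Uneven data. Suppose $D$ has oracle diameter $\Delta>r$, and every oracle ball is covered by $\kappa$ balls of half its radius. Then all but a fraction $\beta$ of the targets satisfy (1) for any $g\ge\kappa^5\lceil\log_2(\Delta/r)\rceil/\beta$.*

*(c) Exceptional objects. Suppose (2) fails only for $x$ in an unknown set $E$, where $|E\cap N_m|\le Rm/(4g)$ for all $m\ge K$. Then the approximate guarantee of Theorem 1 holds with error $\varepsilon+O(|E\cap N|/K)$.*

Part (a) matters when proxy embeddings must be generated at query time, as in [1]. It allows SaVe-D to run on an initial uniform sample, as SPRinT does.

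## 4 Related Work

**Proxy-Based Query Processing.** SUPG [4], PQE [5], ABae [6] and SPRinT [1] select or stratify objects by their proxy scores for the given query. Proposition 1(a) limits every method of this kind when the score is the proxy distance to the target. SaVe improves their dependence on $1/\rho$ exponentially, or removes it.

**Nearest Neighbor Search.** The closest work is the bi-metric framework of Xu, Silwal and Indyk [2]. It finds approximate nearest neighbors in doubling metrics, assuming $\tilde d\le d\le c\,\tilde d$ for all pairs. When (1) holds at every object, this assumption implies (2) with $R=1$ and $P=g^{-\lceil\log_8c\rceil}$. Our proxy assumption is then weaker, since it permits unbounded distortion. Their results, on the other hand, need no growth bound.

Karger and Ruhl [3] descend through growth-bounded metrics by sampling, using an index built from true distances. We borrow this descent, which also resembles subset simulation [7]. Shared-neighbor counts go back to Jarvis and Patrick [8], and Chavez [9] analyzes sampled voting followed by verification under a single metric. Expanding the proxy neighbors of verified objects is used in adaptive re-ranking [10, 11] and in SEALS [12], whose analysis concerns linear separators. We know of no earlier bounds on oracle cost under assumption (2).

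**Corrupted Geometric Graphs.** Parthasarathy et al. [13] recover a metric from a randomly perturbed proximity graph using common neighbors. Espuny Díaz, Lichev and Wesolek [14] show that sufficiently dense random geometric graphs stay connected when each vertex keeps a fraction $1/2+\delta$ of its edges. Lemma 1(b) combines their overlap argument with standard ball growing to treat deterministic data.

## 5 Conclusion

Under bounded growth, constant precision and recall suffice to answer AQNNs to any accuracy, with an oracle cost of logarithmic order in $1/\rho$. Recall above one half makes the cost independent of $\rho$.

The bounds are informative only when $g^3$ is much smaller than $1/\rho$, which may fail for data of high intrinsic dimension. We have not determined the optimal power of $g$, or whether the factor $\log(h/R)$ is needed at constant confidence. The hard proxies of Theorem 3(a) are high-dimensional and have a nonlinear cutoff $\tau$. A proxy metric with $\tau(t)=t$ may allow a better power of $R$.

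## Appendix A: Upper Bounds

We use two Chernoff bounds for a sum $X$ of independent indicators. If $\mathbb EX\ge a$, then $\Pr[X<a/2]\le e^{-a/8}$. If $\mathbb EX\le a$, then $\Pr[X\ge2a]\le e^{-a/3}$.

An oracle ball around $q$ with at most $m$ objects lies in $N_m$. Similarly, the precision bound in (2) gives, for $t\ge r$,
$$|B(y,t)|\le m\ \Longrightarrow\ \tilde B(y,\tau(t))\subseteq L_{m/P}(y). \tag{3}$$
Call $y$ an *$m$-witness* for $x$ if $y\in N_m$ and $x\in L_{m/P}(y)$.

**Lemma 1.** *Let $k$ be an integer with $K\le k\le n$, and let $x\in N_k$.*

*(a) The object $x$ has at least $Rk$ different $gk$-witnesses.*

*(b) If $R=1/2+\delta$, then $x$ has at least $\delta k$ different $Gk$-witnesses in $L_{Gk/P}(q)$.*

*Proof.* Let $t$ be the larger of $r$ and the distance from $q$ to its $k$th nearest object. Then $d(q,x)\le t$ and $b(t)\ge k$.

Put $t'=\max(r,5t/8)$. If $t'=r$, then $b(t')=K\le k$. Otherwise $r<t'<t$, so the $k$th object lies outside $B(q,t')$ and $b(t')<k$. In both cases (1) gives
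$$b(5t)\le b(8t')\le gk.$$

(a) Since $B(x,2t)\supseteq B(q,t)$, the set $B(x,2t)\cap\tilde B(x,\tau(2t))$ has at least $Rk$ members. Each member $y$ lies in $B(q,3t)\subseteq N_{gk}$ and satisfies $|B(y,2t)|\le b(5t)\le gk$. By symmetry, $x\in\tilde B(y,\tau(2t))$. Hence $x\in L_{gk/P}(y)$ by (3).

(b) Put $I=8^u$. Then $b(5It)\le g^ub(5t)\le Gk$. Some $i\in\{1,\dots,I\}$ satisfies
$$b((2i+1)t)\le(1+\delta)\,b((2i-1)t),$$
since otherwise $b((2I+1)t)>(1+\delta)^Ik\ge Gk$.

Put $a=2it$. Both $B(x,a)$ and $B(q,a)$ contain $B(q,a-t)$ and lie in $B(q,a+t)$. Therefore the sets $B(x,a)\cap\tilde B(x,\tau(a))$ and $B(q,a)\cap\tilde B(q,\tau(a))$ share at least
$$(1+2\delta)\,b(a-t)-b(a+t)\ \ge\ \delta\,b(a-t)\ \ge\ \delta k$$
objects. For each shared $y$, both $|B(q,a)|$ and $|B(y,a)|$ are at most $b(2a)\le Gk$. Thus $y\in N_{Gk}$, and (3) gives $y\in L_{Gk/P}(q)$ and $x\in L_{Gk/P}(y)$. ∎

**Lemma 2.** *Let $0<z\le m$. Then $\mathrm{Vote}(C,m,z,\mu)$ returns at most $4m^2/(Pz)$ objects. An object with at least $z$ different $m$-witnesses in $C$ is omitted with probability at most $2e^{-\mu/8}$. Except with probability $e^{-\mu/3}$, the vote makes at most $2\mu(1+|C|/z)$ calls.*

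*Proof.* At most $2pm\cdot m/P$ votes are cast, and each returned object receives at least $pz/2$. This proves the size bound.

If $p=1$, every witness in $C$ is a voter. Suppose $p<1$, so that $pm\ge pz=\mu$. Except with probability $e^{-\mu/3}$, at most $2pm$ objects of $N_m$ are sampled, and then all of them are voters. Except with probability $e^{-\mu/8}$, at least $pz/2$ witnesses are sampled. This proves the second claim. The third follows because the expected sample size is at most $\mu|C|/z$. ∎

**Lemma 3.** *Let $\eta\le1/2$ and $\theta=|N\cap C|/|C|>0$. With probability at least $1-\alpha/4$, the aggregation step makes $O(\log(1/\alpha)/(\theta\eta^2))$ calls and estimates $|N\cap C|$ with relative error $\eta$. If $|N\setminus C|\le\eta K$, then on the same event it gives $6\eta$-answers.*

*Proof.* This is the usual stopping rule for a Bernoulli mean [15]. For a suitable $m=\Theta(\eta^{-2}\log(1/\alpha))$, the number $T$ of draws needed for $m$ hits satisfies $m/T\in[(1-\eta)\theta,(1+\eta)\theta]$, except with probability $\alpha/8$.

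The hits are independent and uniform on $N\cap C$. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], their empirical distribution function is uniformly within $\eta$ of that of $N\cap C$, except with probability $2e^{-2m\eta^2}\le\alpha/8$.

If $|N\setminus C|\le\eta K$, we thus know $K$ to relative error $2\eta$ and the distribution function of $N$ to error $2\eta$. This handles COUNT, PCT and quantiles. Integration gives error $2\eta$ for each of the first two moments. Hence VAR has error at most $6\eta$, and SUM has error at most $4\eta K$. ∎

**Proof of Theorem 1.** By Lemma 2 and $n<gk_1$, we always have $|C_j|\le8g^3k_j/(PR)$. We maintain the invariant
$$K\le gk_j\qquad\text{and}\qquad|N_{gk_j}\setminus C_j|\le Rk_j/2. \tag{4}$$
It holds for $j=1$. Condition on any history for which it holds at round $j$. That round can fail in three ways.

*The stopping test errs.* If $K\ge k_j$, then (4) gives $|N\cap C_j|\ge k_j/2$, so the loop continues with probability at most $e^{-\mu_j/16}$. If $K\le k_j/8$, it stops with probability at most $e^{-\mu_j/24}$. Neither error occurs when $p_j=1$. For intermediate $K$, either decision is acceptable.

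*The invariant breaks.* If the loop continues without error, then $K<k_j\le n$. By Lemma 1(a) and (4), every $x\in N_{k_j}$ has at least $Rk_j/2$ different $gk_j$-witnesses in $C_j$. Lemma 2 and Markov's inequality give
$$\Pr\big[\,|N_{k_j}\setminus C_{j+1}|>Rk_j/(2g)\,\big]\le(4g/R)\,e^{-\mu_j/8}.$$
Outside this event, (4) holds for $j+1$.

*A sample is too large.* Except with probability $2e^{-\mu_j/3}$, the two samples of the round cost $O(g^3\mu_j/(PR^2))$ calls.

Round $j$ therefore fails with probability at most $(3+4g/R)e^{-\mu_j/24}\le\alpha/(4j^2)$. These probabilities sum to less than $0.42\alpha$.

Assume that no round fails. The loop stops in some round $j\le h$, with $K>k_j/8$. If $j=1$, then $C=D$ and $n<8gK$, and we go directly to aggregation. Otherwise $K<k_{j-1}<8gK$, so Lemma 2 gives
$$|C|\le64g^3K/(PR).$$
Each $x\in N$ has at least $Rk_{j-1}/2$ witnesses in $C_{j-1}$, and the last vote uses fresh randomness. Hence
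$$\Pr[\,|N\setminus C|>\eta K\,]\le2e^{-\mu^*/8}/\eta=\alpha/4. \tag{5}$$
That vote costs $O(g^3\mu^*/(PR^2))$ calls, except with probability $e^{-\mu^*/3}<\alpha/100$.

For an $\varepsilon$-answer, apply Lemma 3 with $\eta=\varepsilon/6$ and $\theta=\Omega(PR/g^3)$. The last vote is within the stated budget because $\ln(1/\eta)\le\ln(1/R)+R/\eta$.

For exact recovery, take $\eta=1/k_{j-1}$. Then $\eta K<1$, so $N\subseteq C$ outside the event in (5). The last vote is within budget because $\ln(1/\eta)\le\ln(8g/R)+RK$.

In both cases the total failure probability is below $\alpha$. ∎

**Proof of Theorem 2.** The set $\tilde B(q,\tau(r))$ contains at least $K/2$ true neighbors, and they form at least a fraction $P$ of it. By Lemma 3, step 1 makes $O(\log(1/\alpha)/P)$ calls and gives $K\le k\le6K$, except with probability $\alpha/4$.

Now apply Lemmas 1(b) and 2. They give $|C|\le24G^2K/(\delta P)$ and the bound (5). The vote costs $O(G\mu^*/(\delta P))$ calls, except with probability $\alpha/100$. Lemma 3 then gives the $\varepsilon$-answers. For exact recovery, take $\eta=1/(2k)$ and call the oracle on all of $C$. ∎

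## Appendix B: Lower Bounds

### B.1 Common Setup

A *tree* has positions $0,\dots,2^H-1$. Its *cells of level $l$* are the aligned intervals of length $2^l$. For two positions of one tree, $\ell(u,v)$ is the least level at which they share a cell. For positions of different trees, $\ell=H+1$.

Distinct positions have oracle distance $8^\ell$. This is a finite ultrametric, so it embeds isometrically in Euclidean space. The target $q$ is at position $0$ of the *main* tree. Each object has a known *home* position, and the oracle places it there unless it has been *moved*.

A proxy is specified by symmetric integer levels $\lambda(x,y)\in[0,H+1]$ for $x\ne y$. We set
$$\tilde d(x,y)=\sqrt{\Lambda+64^{\lambda(x,y)}},\qquad\tau(t)=\sqrt{\Lambda+t^2}.$$
For large $\Lambda$, these distances are a small perturbation of those of a regular simplex, so they are Euclidean. For $8^l\le t<8^{l+1}$, the true ball of $x$ consists of the objects with $\ell\le l$. Its proxy ball consists of $x$ and the objects with $\lambda\le l$. It suffices to check (2) level by level.

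In every tree instance below, the level-$l$ ball around $q$ has between $w2^l$ and $2w2^l$ objects for the relevant $l\le H$, and $n\le3w2^H$. Here $w$ is a size parameter. Thus $g=4$ is valid.

**Lemma 4.** *Let $\varepsilon\le1/100$, $\alpha\le1/16$ and $A\ge1$. Consider instances with $K_0$ neighbors of attribute $0$ and a pool of $AK_0$ non-neighbors of attribute $1$. Move each pool object to $q$'s position independently with probability $\xi/A$. Suppose that for each fixed $\xi\le1/4$, the result satisfies the assumptions on instances with probability tending to $1$ as $K_0\to\infty$. Suppose also that the algorithm's free input does not depend on the moves. Then each standard aggregate needs $\Omega(A\log(1/\alpha)/\varepsilon^2)$ calls.*

*Proof.* Compare $\xi=1/8$ with $\xi=1/8+12\varepsilon$. If $\zeta K_0$ objects move, then $|\zeta-\xi|\le\varepsilon$ with probability tending to $1$. The two ranges of $\zeta$ lie in $[0.11,0.26]$ and are $10\varepsilon$ apart.

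COUNT, SUM, AVG and VAR equal $(1+\zeta)K_0$, $\zeta K_0$, $\zeta/(1+\zeta)$ and $\zeta/(1+\zeta)^2$. The last two have derivative above $1/3$ on this interval. So an $\varepsilon$-answer to any standard aggregate identifies $\xi$, with error probability at most $2\alpha$ for large $K_0$.

The relative entropy of Bernoulli$(p)$ from Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, transcripts of $T$ calls have relative entropy $\mathrm{KL}=O(T\varepsilon^2/A)$. The Bretagnolle–Huber inequality [17, Theorem 14.2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\ln(1/(8\alpha))$, and the claim follows. ∎

### B.2 Proof of Theorem 3(a)

**Construction.** Choose the largest powers of two satisfying
$$s=2^\sigma\le\frac1{2R},\qquad M=2^m\le\frac s{3P},\qquad2^H\le\frac1{3\rho}.$$
Then $M=\Theta(1/(PR))$ and $1/(96PR^2)<sM\le1/(12PR^2)$. Since $\rho\le(PR^2)^2$, we have
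$$H-m-\sigma\ge\tfrac12\log_2(1/\rho).$$

Each position of the main tree is home to $w$ objects of attribute $0$. There are also $s$ *decoy* trees, numbered $0,\dots,s-1$. In each of them, every position divisible by $s$ is home to $2w$ objects of attribute $1$. Thus $n=3w2^H$, and the density is at least $\rho$.

Divide each decoy tree into $M$ consecutive blocks of length $2^{H-m}$. Let $\bar v=v\bmod2^{H-m}$ be the *offset* of position $v$.

The proxy level of two objects is the level $\ell$ of their homes, with one exception. For a main object with home $u$ and an object with home $v$ in decoy tree number $(u\bmod s)$, we set
$$\lambda=\max\{\sigma,\ \ell(u,0),\ \ell(\bar v,0)\}.$$
Such a pair is *linked* at level $l$, meaning $\lambda\le l$, exactly when $l\ge\sigma$, $u<2^l$ and $\bar v<2^l$.

**Legal moves.** A decoy cell of level $l$ contains $e_l=\lceil2^l/s\rceil$ homes. Moving a set of decoy objects into the main tree is *legal* if the following hold at every level $l\le H$ with $8^l\ge r$:

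1. Each home loses at most $w$ objects.
2. Each main cell of level $l$ receives at most $w2^l$ objects.
3. The true and proxy balls of each moved object share at least $we_l$ objects.

At level $l$, a main object is linked to at most $2wM2^l/s$ decoy objects. A decoy object is linked to at most $we_l$ main objects. After a legal move, the ball sizes therefore satisfy:

| Object | Proxy ball, at most | True ball, at most | Intersection, at least |
|---|---|---|---|
| main | $(1+2M/s)\,w2^l$ | $2w2^l$ | $w2^l$ |
| unmoved decoy | $3we_l$ | $2we_l$ | $we_l$ |
| moved decoy | $3we_l$ | $2w2^l$ | $we_l$ |

We have $1+2M/s\le1/P$, $3\le1/P$ and $2s\le1/R$. Hence (2) holds at these levels. At level $H+1$, both balls equal $D$. Moving nothing is legal, and we call the result the *base instance*.

**The first term.** Take $r=1$. For $\sigma\le i<H-m$, a *shell* consists of the objects in one block of one decoy tree whose home offsets lie in $[2^i,2^{i+1})$. The shells are disjoint, and their number is
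$$J=sM(H-m-\sigma)=\Omega\big(\log(1/\rho)/(PR^2)\big).$$

To *activate* a shell, independently choose a uniformly random half of the objects at each of its homes $v$, and move them to main position $\bar v-2^i$. Conditions 1 and 2 are immediate. For condition 3, let $x$ be a moved object.

- If $l\le i$, the level-$l$ cell of $x$'s home lies within the shell. Its $we_l$ moved objects land in a single main cell, and all of them are in $x$'s proxy ball.
- If $l>i$, then $x$ is linked to $we_l$ main objects in the cell $[0,2^l)$, which is the cell where $x$ lands.

Activation is therefore legal. It adds $w$ objects of attribute $1$ to the $w$ neighbors of attribute $0$. No value is an $\varepsilon$-answer both before and after activation.

We finish with a per-coordinate argument in the style of lower bounds for noisy OR [18]. Put $\nu=\lfloor\log_4(1/\alpha)\rfloor$ and take $w\ge2\nu$. Suppose an algorithm makes at most $J\nu/4$ calls. On the base instance, some shell receives at most $\nu/4$ calls in expectation. With probability at least $3/4-\alpha\ge1/2$, the run is correct and makes fewer than $\nu$ calls in that shell.

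Fix the coins of such a run and activate this shell. Given that the earlier probed objects are unmoved, each further one is unmoved with probability at least $(w-\nu)/(2w)\ge1/4$. The whole run is thus unchanged with probability at least $4^{1-\nu}\ge4\alpha$, and its answer is then wrong. The error probability on the random activation is at least $2\alpha$, a contradiction. Hence $\Omega(J\log(1/\alpha))$ calls are needed.

**The second term.** Take $r=8^\sigma$, so that $K_0=sw$. Let the pool consist of the decoy objects of offset $0$, giving $A=2M$. Under the moves of Lemma 4, conditions 1 and 2 hold with probability tending to $1$ as $w\to\infty$. Condition 3 holds because, for every $l\ge\sigma$, a pool object is linked to $we_l$ main objects in $[0,2^l)$. Lemma 4 gives $\Omega(\log(1/\alpha)/(PR\varepsilon^2))$.

The larger of the two bounds is at least half their sum. ∎

### B.3 Proofs of Theorem 3(b), (c) and Proposition 1

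The next three proofs use only the main tree, with $w$ objects per home, $r=1$, and $H=\lfloor\log_2(1/\rho)\rfloor$. The attribute is $0$ for objects with home $0$ and is $1$ otherwise.

**Theorem 3(b).** Let $M\ge2$ be the largest power of two with $M\le2/(3P)$. Put $\lambda=0$ when both homes are below $M$, and let $\lambda$ be the level of the homes otherwise. The pool consists of the objects with homes $1,\dots,M-1$.

With probability tending to $1$, every home keeps at least $2w/3$ objects. An inexact proxy ball then has $Mw$ objects and contains the true ball, which has at least $2w/3$. So recall is $1$ and precision is at least $P$. Apply Lemma 4 with $A=M-1=\Omega(1/P)$. ∎

**Theorem 3(c).** Let $\lambda$ be the level of the homes. For one $i<H$, move all objects with homes in $[2^i,2^{i+1})$ down by $2^i$. Precision stays $1$, recall is at least $1/2$, and the neighborhood gains $w$ objects of attribute $1$.

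On the unmoved instance, an algorithm making at most $H/4$ calls avoids some one of these $H$ disjoint groups with probability at least $3/4$. If that group is moved, it errs with probability at least $3/4-\alpha>\alpha$. ∎

**Proposition 1(a).** Let the pool be the objects in the upper half of the tree, so that $A=2^{H-1}$. Let $\lambda$ be the true level *after* the moves, except that $\lambda(q,x)=H$ for each moved $x$. The distances $\tilde d(q,\cdot)$ do not depend on the moves.

Precision is $1$ everywhere. Recall is at least $1-1/w$ away from $q$. At $q$, it is at least $1/1.26>3/4$ with probability tending to $1$. Apply Lemma 4. ∎

**Proposition 1(b), (c).** Take $q$, an inner cluster of $9$ coincident objects at distance $r$ from $q$, and $J=\lfloor(10/\rho-10)/3\rfloor$ outer clusters of $3$ coincident objects each. Outer objects have attribute $1$, and the others have attribute $0$. The proxy is the unmodified metric, with $\tau(t)=t$.

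For (b), work on a line. Put $q$ at $0$, the inner cluster at $-r$, and the outer clusters at $3r,6r,\dots$. One outer cluster may move to $+r$. For $t\ge r$ and $j=\lfloor t/(3r)\rfloor$, we have $b(t)\ge\min(n,10+3j)$ and $b(8t)\le\min(n,34+24j)$. So $g=8$ is valid.

For (c), put each outer cluster at distance $2r$ from all objects outside it. One outer cluster may have its distance to $q$ reduced to $r$. Every ball of radius at least $2r$ equals $D$, and $b(8t)/b(t)\le n/10\le1/\rho$.

At the required radii, both constructions have precision $1$. Recall is $10/13$ at $q$, $3/4$ at modified objects, and $1$ elsewhere. The modification changes each standard aggregate by more than the two tolerances combined. As in Theorem 3(c), more than $J/4$ calls are needed. ∎

## Appendix C: Proof of Proposition 2

**(a)** Keep each object independently with probability
$$\pi=\min\{1,\ c\,(R^{-1}+\varepsilon^{-2})\log(n/\alpha)/(\rho_0n)\},$$
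where $c$ is a large constant. We may assume $\pi<1$.

For integers $K\le k\le n$, consider the sets $N_k$ and $L_k(y)$, and the witness sets of Lemma 1(a). There are at most $3n^2$ of them, each of size at least $RK$. With probability at least $1-\alpha/4$, each retains between half and twice its expected number of objects.

Let $K'$ and $n'$ be the numbers of sampled neighbors and sampled objects. For an integer $k'$ with $K'\le k'\le n'$, put $k=\min(n,\lceil2k'/\pi\rceil)$. Then $k\ge K$ and $k'/2\le\pi k\le3k'$, and the $k'$ nearest sampled objects lie in $N_k$.

Each of these objects retains at least $\pi Rk/2\ge Rk'/4$ witnesses. Within the sample they are $6gk'$-witnesses, because $2\pi gk\le6gk'$. So the conclusion of Lemma 1(a) holds in the sample with parameters $(6g,P,R/4)$. The proof of Theorem 1 uses (1) and (2) only through this conclusion, and the sample has density at least $\rho/4$.

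Finally, apply Bernstein's inequality with a union bound over the at most $n$ attribute thresholds. With probability at least $1-\alpha/4$, the estimate $K'/\pi$ has relative error at most $\varepsilon/20$, and the distribution function of the sampled neighbors is within $\varepsilon/20$ of that of $N$. Run SaVe-D on the sample with error $\varepsilon/2$ and failure probability $\alpha/2$. Divide the estimated count and sum by $\pi$.

**(b)** Fix $t$ and $y$. Partition $B(y,16t)$ into at most $\kappa^5$ sets of diameter at most $t$. On each such set, the sum of $1/|B(q,t)|$ is at most $1$. Hence
$$\sum_{q\in D}\frac{|B(q,16t)|}{|B(q,t)|}=\sum_{y\in D}\ \sum_{q\in B(y,16t)}\frac1{|B(q,t)|}\le\kappa^5n.$$
The ratio at $t$ bounds $b(8t')/b(t')$ for all $t'\in[t,2t]$. Sum over the $\lceil\log_2(\Delta/r)\rceil$ radii $t=2^ir<\Delta$ with $i\ge0$, and apply Markov's inequality.

**(c)** The proof of Lemma 1(a) uses recall only at $x$ and precision only at the witness. Each $x\in N_k\setminus E$ therefore has at least $Rk-|E\cap N_{gk}|\ge3Rk/4$ witnesses outside $E$.

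Replace the second part of (4) by $|N_{gk_j}\setminus(C_j\cup E)|\le Rk_j/4$. This still leaves $Rk_j/2$ witnesses in $C_j$. When $K\ge k_j$, it gives $|N\cap C_j|\ge7K/8-k_j/4\ge k_j/2$, so the stopping test is unaffected. The Markov bound for the invariant doubles, and doubling the argument of the logarithm in $\mu_j$ compensates for this.

The final candidate set omits at most $\eta K+|E\cap N|$ neighbors. The computation in Lemma 3 gives the stated error. ∎
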